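# Trading Views for Base Kernels in Coregularized Multiple Kernel Learning

Claude

*Autonomous unpublished manuscript*

With fixed kernels, coregularization is equivalent to ordinary kernel learning with one data-dependent kernel. We ask whether coregularized multiple kernel learning (MKL) reduces in the same way to ordinary MKL and, more generally, how many base kernels make up for the removal of views. Consider $V$ views with $p$ base kernels each. Reproducing the hypothesis class within a factor $D$ by one view takes $\exp(\Theta(Vp/D^2))$ base kernels in the worst case, so the reduction is exponential already for two views. With $W\ge2$ views, the logarithm of the number needed is $\min\{\sqrt{V/W}/D,\ p/D^2\}$, up to logarithms of the input size. At a constant distortion and for $p\ge V^2$, the number is $p^{\Theta(\sqrt{V/W})}$ on polynomially many points and $p^{\Theta(V/W)}$ on arbitrarily many. The square root comes from a bounded, exactly unbiased sampling scheme for the mixed norm $\ell_2(\ell_1)$.

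## 1. Introduction

Multiple kernel learning [1] selects a kernel from the convex hull of a list of base kernels while it fits the predictor. Coregularization [2] fits one predictor per view, penalizes their disagreement on unlabeled points, and outputs their average. Wu and Hu [3] combined the two models and bounded the generalization error by the Rademacher chaos complexity of [4]. They observed that both older models are special cases of theirs.

We ask the converse question: is coregularized MKL a special case of ordinary MKL, once the base kernels are suitably chosen? There is good reason to expect so. Sindhwani and Rosenberg [5] showed that, for fixed kernels, the views and the unlabeled data can be absorbed into one new kernel. The algorithms and generalization bounds for a single kernel then apply unchanged. For two views with $p$ base kernels each, one might hope that one new kernel per pair, $p^2$ in all, does the same.

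We show that exponentially many are needed, and we determine the order of the exponent. We then count the base kernels needed to replace $V$ views by $W\ge2$ views. This case follows a different law: on inputs of polynomial size, two views can do the work of $V$ views with a number of kernels exponential only in $\sqrt V$, up to logarithms.

Section 2 fixes the notation. Section 3 reviews earlier work and poses the question. Section 4 states the results, and Section 5 proves them. Section 6 compares them with existing results, and Section 7 concludes.

## 2. Notations and Definitions

- (i) $\mathbb N_n=\{1,\dots,n\}$, and $\Sigma_p$ is the probability simplex in $\mathbb R^p$. The letters $c,C$ denote positive universal constants.
- (ii) $|\cdot|$ is a Euclidean norm or the cardinality of a set.
- (iii) $\mathcal X$ is the finite set of points at which predictions are needed, and $U$ is a finite set of unlabeled points. They may overlap.
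- (iv) $\|f\|_K$ is the norm of the reproducing kernel Hilbert space (RKHS) of $K$. It is infinite outside that space.
- (v) For $\mathcal F\subset\mathbb R^{\mathcal X}$, the support function is $h_{\mathcal F}(y)=\sup_{f\in\mathcal F}\langle f,y\rangle$. The empirical Rademacher complexity on $S\subset\mathcal X$ is $\mathcal R_S(\mathcal F)=|S|^{-1}\mathbb E_\sigma\sup_{f\in\mathcal F}\sum_{x\in S}\sigma_xf(x)$.

**Definition 1 (Problem and Class).** A *$(V,p)$-problem* consists of $\mathcal X$, $U$, a number $\lambda\ge0$, and positive semidefinite kernels $K_{vj}$ on $\mathcal X\cup U$, for $v\in\mathbb N_V$ and $j\in\mathbb N_p$. Its *size* is $|\mathcal X\cup U|$. For $\mu\in\Sigma_p^V$, put $K_{v,\mu}=\sum_j\mu_{vj}K_{vj}$ and

$$\mathcal F_\mu=\Big\{\frac1V\sum_vf^v\big|_{\mathcal X}:\ \sum_v\|f^v\|^2_{K_{v,\mu}}+\lambda\sum_{v<v'}\sum_{x\in U}\big(f^v(x)-f^{v'}(x)\big)^2\le1\Big\}.\tag{1}$$

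The *class* of the problem is $\mathcal F=\bigcup_\mu\mathcal F_\mu$.

For $V=2$ this is the class in Equations (16) and (17) of [3] for two convex hulls of base kernels, with $\gamma_1,\gamma_2$ absorbed into the kernels. A $(1,N)$-problem is ordinary MKL. Its class $\mathcal G$ is the convex hull of $N$ RKHS unit balls, and

$$h_{\mathcal G}(y)^2=\max_{l\in\mathbb N_N}y^TK_ly.\tag{2}$$

**Definition 2 (Reproduction).** A set $\mathcal G$ *reproduces $\mathcal F$ with distortion $D$* if $a\mathcal F\subset\mathcal G\subset Da\mathcal F$ for some $a>0$. Let $N_W(\mathcal F,D)$ be the least $N$ for which the class of some $(W,N)$-problem does so. That problem may use any kernels, any unlabeled points, and any $\lambda$. We write

$$L_W(\mathcal F,D)=1+\ln N_W(\mathcal F,D).$$

**Remark 1.** Reproduction is symmetric, and distortions multiply under composition. By rescaling the kernels and $\lambda$, we may assume $\mathcal F/D\subset\mathcal G\subset\mathcal F$. The Rademacher complexities then agree within a factor $D$ on every sample. The induced regularizers, which are the squared gauges of the classes, agree within $D^2$. So do the optimal values of the two learning problems, for every labeled sample and every nonnegative loss of the final predictor.

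**Definition 3 (Block Space and Body).** A *block space* with $V$ rows and $p$ blocks per row is an orthogonal sum $E=\bigoplus_{v,j}E_{vj}$ of finite-dimensional Euclidean spaces. We write $x_v$ for row $v$ of $x\in E$. The projections onto a block, a row, and a set $I$ of rows are $P_{vj}$, $P_v$, and $P_I$. The norm of $E$ and its dual are

$$\|x_v\|=\sum_j|x_{vj}|,\quad\|x\|^2=\sum_v\|x_v\|^2,\qquad\|y_v\|_*=\max_j|y_{vj}|,\quad\|y\|_*^2=\sum_v\|y_v\|_*^2.$$

Note that $|x|\le\|x\|$. A *$(V,p)$-body* is a set

$$\{Tg:\ g\in H,\ |g|^2+\|Bg\|^2\le1\},\tag{3}$$

where $H$ is a finite-dimensional Euclidean space and $B:H\to E$, $T:H\to\mathbb R^{\mathcal X}$ are linear.

**Definition 4 (Lift).** Let $\Delta\ge1$. An *$(N,\Delta)$-lift* of $E$ is a linear map $R:X\to E$, defined on a subspace $X$ of a block space with one row and $N$ blocks, with two properties:

- (i) $\|Rz\|\le\Delta\|z\|$ for all $z\in X$;
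- (ii) every $x\in E$ equals $Rz$ for some $z\in X$ with $\|z\|\le\|x\|$.

We use two published facts.

**Lemma 1.** *(a) [6, 7] For kernels $K_1,\dots,K_p$,*

$$\min_{\mu\in\Sigma_p}\|f\|_{\sum_j\mu_jK_j}=\min\Big\{\sum_j\|f_j\|_{K_j}:\ f=\sum_jf_j\Big\}.$$

*(b) [8] Every $d$-dimensional Euclidean space admits a linear map $J$ into $\mathbb R^{d'}$, with $d'\le Cd$, such that $|x|/2\le\|Jx\|_1\le|x|$ for all $x$.*

## 3. Related Work

Rosenberg and Bartlett [2] estimated the Rademacher complexity of $\mathcal F_\mu$ for two fixed kernels $K_1,K_2$. Sindhwani and Rosenberg [5] explained their estimate by showing that $\mathcal F_\mu$ is the unit ball of the kernel

$$\tilde K(x,x')=\tfrac14\Big[(K_1+K_2)(x,x')-\lambda\,d_x^T\big(I+\lambda(K_1+K_2)_{UU}\big)^{-1}d_{x'}\Big],\tag{4}$$

where $d_x=((K_1-K_2)(x,x''))_{x''\in U}$. Extensions to many views appear in [9–11]. In our notation, $N_1(\mathcal F,1)=1$ whenever $p=1$.

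For ordinary MKL with $N\ge2$ base kernels satisfying $K_l(x,x)\le\kappa^2$, the Rademacher complexity on $m$ points is $O(\kappa\sqrt{\ln N/m})$ [12]. Thus $\ln N$ is the statistical price of a list of kernels, and we state our results on this scale.

Our question is how large $L_W(\mathcal F,D)$ can be for a $(V,p)$-problem. We know of no earlier study of it for $p>1$.

**Remark 2.** Applying (4) to each pair of base kernels does not answer the question, because $\tilde K$ is not linear in $(K_1,K_2)$. Two mixtures can agree on functions on which no two base kernels can agree.

Our proofs borrow several ideas.

- Comparing a random signed row with a random transversal is the method of Kwapień and Schütt [13] for subspaces of $L_1$; see also [14].
- Obtaining a lift from a protocol that is correct in expectation follows the theory of extended formulations [15, 16].
- Andoni, Błasiok, and Filtser [17] study protocols for the pairing of a norm with its dual and relate them to extension complexity. Their protocols may err, whereas a lift needs an estimator that is both bounded and exactly unbiased.
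- Rescaling rows by pairwise independent uniform variables comes from precision sampling [18].

## 4. Reduction Bounds

Throughout, $\mathcal F$ is the class of the problem under discussion.

**Theorem 1 (One View).** *Let $V\ge2$ and $D\ge2$.*

*(a) Every $(V,p)$-problem has $L_1(\mathcal F,D)\le CV(1+p/D^2)$.*

*(b) For each integer $k\ge1$ with $p\ge CD^{2+2/k}$, some $(V,p)$-problem of size at most $2k(Vp)^{2k-1}$ has*

$$L_1(\mathcal F,D)\ge\frac{c\,Vp}{D^{2+4/k}}.$$

*Taking $k=\lceil\ln D\rceil$, the worst case is $\Theta(Vp/D^2)$ whenever $p\ge CD^2$.*

**Theorem 2 (Two or More Views).** *Let $2\le W\le V$.*

*(a) For $D\ge256$, every $(V,p)$-problem of size $n$ has*

$$L_W(\mathcal F,D)\le C\Big(1+\min\Big\{\frac{\sqrt{V/W}}{D},\ \frac{p\ln V}{D^2}\Big\}\Big)\ln(Vpn).$$

*(b) Some $(V,p)$-problem of size $Vp$ has, for every $D\ge1$,*

$$L_W(\mathcal F,D)\ge\min\Big\{\frac{\sqrt{V/W}}{4D},\ \frac{p}{32D^2}\Big\}.$$

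*If $p\ge V^2$, it also has $L_W(\mathcal F,D)\ge\sqrt{V/W}\,\ln p/(8D)$.*

The dependence on $n$ in Theorem 2(a) cannot be removed.

**Theorem 3 (Unrestricted Size).** *Let $2\le W\le V$ and $D\ge4$.*

*(a) Every $(V,p)$-problem has $L_W(\mathcal F,D)\le C\big(1+V/(WD^2)\big)\ln(Vp)$.*

*(b) Some $(V,p)$-problem has $L_W(\mathcal F,D)\ge V/(32WD^2)$ if $p\ge32D^2$, and $L_W(\mathcal F,D)\ge V\ln p/(32WD^2)$ if $p\ge V^2$.*

**Corollary 1.** *Let $2\le W\le V$ and $p\ge\max\{V^2,C\}$. At distortion $256$, the worst-case number of base kernels per view needed to reproduce a $(V,p)$-problem is as follows.*

| | Size at most $p^2$ | Any size |
|---|---|---|
| One view | $e^{\Theta(Vp)}$ | $e^{\Theta(Vp)}$ |
| $W$ views | $p^{\Theta(\sqrt{V/W})}$ | $p^{\Theta(V/W)}$ |

Ordinary MKL needs just as many kernels if it only has to imitate the Rademacher complexities.

**Corollary 2.** *Let $V\ge2$, $D\ge2$, and $p\ge CD^2$. Consider the least $N$ for which the class $\mathcal G$ of some $(1,N)$-problem satisfies*

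$$\mathcal R_S(\mathcal F)/D\le\mathcal R_S(\mathcal G)\le\mathcal R_S(\mathcal F)\quad\text{for all nonempty }S\subset\mathcal X.$$

*Its worst case over $(V,p)$-problems is $\exp(\Theta(Vp/D^2))$.*

## 5. Proofs

Lemma 2 lets us pass between problems and bodies. Lemmas 3–5 give the upper bounds for $W\ge2$, and Lemmas 6 and 7 prepare the lower bounds.

**Lemma 2.** *(a) The class of a $(V,p)$-problem of size $n$ is convex. It is reproduced with distortion $\sqrt2$ by a $(V,p)$-body whose block $E_{vj}$ is the RKHS of $K_{vj}$. In particular, $\dim E\le Vpn$.*

*(b) Every $(V,p)$-body is reproduced with distortion $2$ by the class of a $(V+1,p)$-problem of size $|\mathcal X|+\dim E$.*

*Proof.* (a) For $x\in E$, put $f^v=\sum_jx_{vj}$. By Lemma 1(a), $\mathcal F=\{Tx:\|x\|^2+\lambda\,\mathrm{dis}(x)\le1\}$, where $Tx$ is the average predictor and $\mathrm{dis}$ is the quadratic disagreement term in (1). This set is convex. Let $H$ be $E$ with the squared norm $|x|^2+\lambda\,\mathrm{dis}(x)$, and let $B$ be the identity. The constraint in (3) differs from that of $\mathcal F$ only by the term $|x|^2\le\|x\|^2$.

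(b) Let $U$ be an orthonormal basis of $E$, regarded as disjoint from $\mathcal X$. A function on $\mathcal X\cup U$ is then an element of $\mathbb R^{\mathcal X}\oplus E$. Put $\lambda=p$ and

$$K_{vj}=0\oplus\big(P_{vj}+V(I-P_v)\big)\quad(v\le V),\qquad K_{V+1,j}=\Phi\Phi^*,\quad\Phi g=\big((V+1)Tg,\ Bg\big).$$

After minimizing over $\mu$, the class consists of the $Tg$ for which some $z^1,\dots,z^V\in E$ make the following at most $1$:

$$|g|^2+\sum_v\Big(\|z^v_v\|^2+\frac{|z^v-P_vz^v|^2}{V}\Big)+p\sum_v|z^v-Bg|^2+p\sum_{v<v'}|z^v-z^{v'}|^2.\tag{5}$$

With $z^v=Bg$, expression (5) is at most $2(|g|^2+\|Bg\|^2)$. Conversely, $\|(Bg)_v\|^2\le2\|z_v^v\|^2+2p|z^v-Bg|^2$, so (5) is always at least $(|g|^2+\|Bg\|^2)/2$. ∎

**Lemma 3.** *Split the rows of the space $E$ of Lemma 2(a) into $W-1$ groups. If the block space of each group has an $(N,\Delta)$-lift, then $N_W(\mathcal F,4\Delta)\le N$.*

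*Proof.* Let (3) be the body of Lemma 2(a), and let $R_w$ be the lift of group $w$, with domain $X_w$. Let $H'$ be the Euclidean space of tuples $(g,z^1,\dots,z^{W-1})$ such that $z^w\in X_w$ and $R_wz^w$ is the part of $Bg$ in group $w$. The maps sending a tuple to $(z^w)_w$ and to $Tg$ define a $(W-1,N)$-body, with constraint

$$|g|^2+\sum_w\big(|z^w|^2+\|z^w\|^2\big)\le1.$$

The left side is always at least $\Delta^{-2}(|g|^2+\|Bg\|^2)$. For each $g$, a suitable choice of the $z^w$ makes it at most $2(|g|^2+\|Bg\|^2)$. The two bodies are therefore within distortion $\sqrt2\Delta$. Applying Lemma 2(b), the total distortion is $\sqrt2\cdot\sqrt2\Delta\cdot2$. ∎

The next lemma is the source of the square root.

**Lemma 4.** *Let $E$ have $V$ rows, $p$ blocks per row, and dimension $d\ge1$. For every $\Delta\ge1$, it has an $(N,64\Delta)$-lift from a subspace of $\ell_1^N$, with*

$$\ln N\le C\Big(1+\min\Big\{\frac{\sqrt V}{\Delta},\ \frac{p\ln(2V)}{\Delta^2}\Big\}\Big)\ln(2Vpd).$$

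*Proof.* We construct a set $\Omega$ of $N$ messages. To each $x$ with $\|x\|\le1$ we assign $\tilde x\in\mathbb R^\Omega$, and to each $y$ with $\|y\|_*\le1$ we assign $\tilde y\in\mathbb R^\Omega$, so that

$$\|\tilde x\|_1\le4,\qquad\|\tilde y\|_\infty\le16\Delta,\qquad\langle\tilde x,\tilde y\rangle=\langle x,y\rangle.\tag{6}$$

This suffices. By (6), $\|\sum_ic_ix^i\|\le16\Delta\|\sum_ic_i\tilde x^i\|_1$ for any real $c_i$ and any $x^i$ in the unit ball. Hence $R\tilde x=4x$ extends to a well-defined linear map of norm at most $64\Delta$ on the span of the $\tilde x$. Moreover, $x=R(\tilde x/4)$.

*Step 1: Short records for light intervals.* Take $J$ from Lemma 1(b) for the Euclidean norm of $E$. For $|a|\le1$, there is a random vector $\zeta(a)\in\{0,\pm e_1,\dots,\pm e_{d'}\}$ with mean $Ja$. For each $b\in E$, use the Hahn–Banach theorem to fix $\hat b$ with $J^*\hat b=b$ and $\|\hat b\|_\infty\le2|b|$. Then $\mathbb E\langle\zeta(a),\hat b\rangle=\langle a,b\rangle$.

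A *record* for an interval $I\subset\mathbb N_V$ has one of two forms, with $\zeta\in\{0,\pm e_i\}$. Each record has a *value* at every $b\in E$.

- The record $(I,v,j,\zeta)$, with $v\in I$, has value $\langle\zeta,\widehat{P_{vj}b}\rangle$.
- The record $(I,\zeta)$ has value $p^{-1/2}\langle\zeta,\widehat{P_Ib}\rangle$.

There are at most $(2Vpd)^C$ records. Since $|b_v|\le\sqrt p\,\|b_v\|_*$, both forms satisfy

$$|\text{value at }b|\le2\sum_{v\in I}\|b_v\|_*.\tag{7}$$

Call $I$ *light* for $a\in E$ if $\sum_{v\in I}\|a_v\|\le1$ or $p\sum_{v\in I}\|a_v\|^2\le1$. For such $I$, there is a random record, with law depending only on $I$ and $a$, whose mean value at every $b$ is $\langle P_Ia,b\rangle$. In the first case, choose $(v,j)\in I\times\mathbb N_p$ with probability $|a_{vj}|$ and use $\zeta(P_{vj}a/|a_{vj}|)$; with the remaining probability use $\zeta=0$. In the second case, use $(I,\zeta(\sqrt pP_Ia))$.

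*Step 2: Reducing $y$ to four rows without bias.* Fix a prime $q\in[V,2V]$, and let $\omega=(\omega_1,\omega_2)$ be uniform on $\mathbb Z_q^2$. The variables

$$\eta_v=\frac{1+((\omega_1+v\omega_2)\bmod q)}{q}$$

are pairwise independent and uniform on $\Gamma=\{1/q,\dots,1\}$. Let $\alpha_v$ and $\beta_v$ be the least elements of $\Gamma$ with $\alpha_v\ge\|x_v\|^2$ and $\beta_v\ge\|y_v\|_*^2$. Then $\sum_v\alpha_v\le2$ and $\sum_v\beta_v\le2$.

Let $Z=|\{v:\eta_v\le\beta_v\}|$. Given $\eta_v$, the other rows contribute at most $2$ to the mean of $Z$. Markov's inequality gives $\rho_v:=\Pr(Z\le4\mid\eta_v)\ge1/2$. Define

$$x_v^\omega=\frac{\mathbf 1\{\eta_v>\alpha_v\}}{\sqrt{\eta_v}}\,x_v,\qquad y_v^\omega=\mathbf 1\{Z\le4\}\,\mathbf 1\{\eta_v\le\beta_v\}\,\frac{\sqrt{\eta_v}}{\beta_v\rho_v}\,y_v.$$

The vector $x^\omega$ depends only on $(x,\omega)$, and $\|x_v^\omega\|\le1$. The vector $y^\omega$ depends only on $(y,\omega)$. It has at most four nonzero rows, each of dual norm at most $2$, so

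$$\sum_v\|y_v^\omega\|_*\le8.\tag{8}$$

Conditioning on $\eta_v$ cancels $\rho_v$ and gives $\mathbb E\langle x_v^\omega,y_v^\omega\rangle=(1-\alpha_v/\beta_v)_+\langle x_v,y_v\rangle$. Consequently,

$$\langle x,y\rangle=\mathbb E\langle x^\omega,y^\omega\rangle+\sum_v\alpha_v\Big\langle\frac{P_vx}{\sqrt{\alpha_v}},\ b^{v,\alpha_v}\Big\rangle,\qquad b^{v,\alpha}=\min\Big\{1,\frac{\alpha}{\beta_v}\Big\}\frac{P_vy}{\sqrt\alpha}.\tag{9}$$

The interval $\{v\}$ is light for $P_vx/\sqrt{\alpha_v}$. Also, for every $\alpha\in\Gamma$,

$$\|b^{v,\alpha}\|_*\le\min\big\{\sqrt{\beta_v/\alpha},\ \sqrt{\alpha/\beta_v}\big\}\le1.$$

*Step 3: Few light intervals cover $x^\omega$.* Singletons are light for $x^\omega/\Delta$. Partition $\mathbb N_V$ from left to right into $M_\omega$ light intervals, each as long as possible. The union of two consecutive intervals is not light, so

$$M_\omega\le1+2\min\Big\{\frac1\Delta\sum_v\|x_v^\omega\|,\ \frac p{\Delta^2}\sum_v\|x_v^\omega\|^2\Big\}.$$

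We have $\mathbb E\eta_v^{-1/2}\le2$, $\mathbb E\eta_v^{-1}\le1+\ln q$, and $\sum_v\|x_v\|\le\sqrt V$. Therefore

$$\mathbb EM_\omega\le k:=\Big\lceil1+\min\Big\{\frac{4\sqrt V}\Delta,\ \frac{2p(1+\ln q)}{\Delta^2}\Big\}\Big\rceil.$$

Divide the intervals into $\lceil M_\omega/k\rceil$ batches of at most $k$ intervals each.

*Step 4: The messages.* The set $\Omega$ contains two kinds of messages.

- A triple consisting of $v$, some $\alpha\in\Gamma$, and a record for $\{v\}$. Here $\tilde y$ is the value of the record at $b^{v,\alpha}$.
- A seed $\omega$ with a list of at most $k$ records for disjoint intervals. Here $\tilde y$ is the sum of their values at $\Delta y^\omega$.

By (7) and (8), $\|\tilde y\|_\infty\le16\Delta$. Also $\ln|\Omega|\le Ck\ln(2Vpd)$.

Let $\tilde x$ be the sum of the following nonnegative measures on $\Omega$. For each $v$, take $\alpha_v$ times the law of the triple formed by $v$, $\alpha_v$, and the random record of $P_vx/\sqrt{\alpha_v}$. For each $\omega$ and each batch, take $q^{-2}$ times the law of the message formed by $\omega$ and independent random records of $x^\omega/\Delta$ for the intervals of that batch.

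The total mass is at most $2+\mathbb E\lceil M_\omega/k\rceil\le4$. By Step 1, $\langle\tilde x,\tilde y\rangle$ equals the right side of (9). This proves (6). ∎

**Lemma 5.** *For $\Delta\ge1$, every block space with $V$ rows and $p$ blocks per row has an $(N,\Delta)$-lift with $N\le(Vp)^k$, where $k=\lceil V/\Delta^2\rceil$.*

*Proof.* For each set $\Lambda$ of $k$ blocks from distinct rows, take a copy of their orthogonal sum as one new block. Let $R_0$ add these copies in $E$. The norms $\|\cdot\|$ and $|\cdot|$ coincide on each such sum, so $R_0$ is a contraction. The image of the unit ball has support function

$$\max_\Lambda\Big(\sum_{(v,j)\in\Lambda}|y_{vj}|^2\Big)^{1/2}\ge\sqrt{k/V}\,\|y\|_*\ge\|y\|_*/\Delta.$$

Thus $\Delta R_0$ is the required lift. ∎

For the lower bounds with $W\ge2$, let $\mathcal F^r$ be the unit ball of the block space with $V$ rows and $p$ blocks $\mathbb R^r$ per row. Its coordinate vectors are $e_{vji}$. It is the class of the $(V,p)$-problem with $\mathcal X=\mathbb N_V\times\mathbb N_p\times\mathbb N_r$, $U=\emptyset$, and $K_{vj}=V^2P_{vj}$.

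Let $\mathcal G$ be a $(W,N)$-body, written as in (3). A *certificate* for $y$ is a pair $z=(z_0,z')$ with $T^*y=z_0+B^*z'$. We regard $z_0\in H$ as an extra row $w=0$ with a single block. A linear combination of certificates is a certificate for the corresponding combination of vectors. The Hahn–Banach theorem, applied to the subspace $\{(g,Bg)\}$, gives

$$h_{\mathcal G}(y)^2=\min\Big\{\sum_{w=0}^W\max_l|z_{wl}|^2:\ z\text{ is a certificate for }y\Big\}.\tag{10}$$

**Lemma 6.** *Let $\mathcal G\subset\mathcal F^r$ be a $(W,N)$-body, and fix $v$ and $i$. There are certificates $z^j$ for $e_{vji}$, $j\in\mathbb N_p$, such that*

$$\sum_{w=0}^W\max_l\sum_j|z_{wl}^j|^2\le1.\tag{11}$$

*Proof.* For $\sigma\in\{\pm1\}^p$, the vector $\sum_j\sigma_je_{vji}$ has dual norm $1$. By (10), it has a certificate $z(\sigma)$ with $\sum_w\max_l|z_{wl}(\sigma)|^2\le1$. Put $z^j=\mathbb E[\sigma_jz(\sigma)]$. Bessel's inequality gives $\sum_j|z^j_{wl}|^2\le\mathbb E|z_{wl}(\sigma)|^2$. Maximize over $l$ and sum over $w$. ∎

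The lower bounds for one view use a different body. Fix an integer $Q\le p$, and put

$$b=\lfloor p/Q\rfloor,\qquad s=(V-1)b\ge\frac{Vp}{4Q}.$$

In each of $V-1$ rows, arrange $bQ$ of the blocks into $b$ *slots* of $Q$ blocks. These blocks receive *labels* $(i,a)\in\mathbb N_s\times\mathbb N_Q$, where $i$ is the slot. A *weighting* is a nonnegative vector $\nu$ on the labels with sum $b$ in each row.

**Lemma 7.** *Let $\mathcal X$ be a set of $t$-tuples $A=(A_1,\dots,A_t)$ of labels. There is a $(V-1,p)$-body $\mathcal B$ with $\dim E=t|\mathcal X|$ and*

$$h_{\mathcal B}(y)^2=\max_\nu\sum_A\phi_A(\nu)y_A^2,\qquad\phi_A(\nu)=\Big(1+\frac1t\sum_{i=1}^t\frac1{\nu_{A_i}}\Big)^{-1}.\tag{12}$$

*If the unit ball of a kernel $K$ lies in $\mathcal B$, then $K\preceq I$, and some weighting $\nu$ satisfies $K(A,A)\le\phi_A(\nu)$ for all $A$.*

*Proof.* Let $H=\mathbb R^{\mathcal X}$, and let $T$ be the identity. For each pair $(A,i)$, let $B$ copy $g(A)/\sqrt{tb}$ into a new coordinate of block $A_i$. The identity $(\sum_jr_j)^2=\min_{\mu\in\Sigma_p}\sum_jr_j^2/\mu_j$ for $r_j\ge0$, with $\nu=b\mu$, gives

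$$|g|^2+\|Bg\|^2=\min_\nu\sum_Ag(A)^2/\phi_A(\nu).$$

This proves (12).

Now suppose that $y^TKy\le h_{\mathcal B}(y)^2$ for all $y$. Since $\phi_A\le1$, we get $K\preceq I$. Averaging over the signs of $y$ gives

$$\sum_Ac_AK(A,A)\le\max_\nu\sum_Ac_A\phi_A(\nu)\quad\text{for all }c_A\ge0.$$

Each $\phi_A$ is continuous and concave, being a multiple of a weighted harmonic mean of affine functions. Hence the set of vectors dominated by some $(\phi_A(\nu))_A$ is closed, convex, and downward closed. A functional separating the diagonal of $K$ from this set would have nonnegative coefficients, which the last inequality excludes. ∎

We also use a standard consequence of Jensen's inequality. For $\theta>0$,

$$\theta\,\mathbb E\max_{l\le N}Y_l\le\ln N+\max_l\ln\mathbb Ee^{\theta Y_l}.\tag{13}$$

If $Y_l$ is a sum of independent $[0,1]$-valued variables, then $\ln\mathbb Ee^{\theta Y_l}\le(e^\theta-1)\mathbb EY_l$.

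*Proof of Theorem 1.* (a) Split $\mathbb N_p$ into $M\le1+4p/D^2$ nonempty groups of size at most $D^2/2$. For nonnegative integers $n_1,\dots,n_M$ with sum $2M$, spread the mass $n_i/(2M)$ evenly over group $i$. This gives at most $8^M$ points $\mu'\in\Sigma_p$. Given $\mu\in\Sigma_p$, we can choose every $n_i$ to be at least $M$ times the mass of group $i$. Then $\mu\le D^2\mu'$ coordinatewise.

Doing this in each view gives at most $8^{MV}$ points $\mu'\in\Sigma_p^V$ such that every $\mathcal F_\mu$ lies in some $D\mathcal F_{\mu'}$. Each $\mathcal F_{\mu'}$ is a centered ellipsoid, and hence the unit ball of a kernel on $\mathcal X$. Take these as base kernels. The resulting class contains $\mathcal F/D$, and it lies in $\mathcal F$ because $\mathcal F$ is convex.

(b) Put

$$D_1=2D,\quad t=2k-1,\quad\delta=\tfrac14(32D_1^2)^{-1/k},\quad\tau=\frac1{64D_1^2},\quad Q=\Big\lceil\frac4{\tau\delta}\Big\rceil\le CD^{2+2/k}.$$

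Let $\mathcal B$ be the body of Lemma 7 on all $t$-tuples of labels, and let $\mathcal F$ come from Lemma 2(b). The size is $(t+1)(sQ)^t\le2k(Vp)^{2k-1}$.

Suppose that a $(1,N)$-problem reproduces $\mathcal F$ with distortion $D$. After rescaling, its class satisfies $\mathcal B/D_1\subset\mathcal G\subset\mathcal B$. It suffices to show that $\ln N>\delta s/2$, so assume the contrary.

Lemma 7 gives a weighting $\nu^l$ for each base kernel $K_l$. Call a label *large for $l$* if its weight in $\nu^l$ exceeds $\tau$. There are at most $s/\tau$ such labels. Choose $\pi$ uniformly from $\mathbb N_Q^s$, and let $Y_l$ count the labels $(i,\pi_i)$ that are large for $l$. Then $\mathbb EY_l\le s/(\tau Q)\le\delta s/4$. By (13) with $\theta=1$, some $\pi$ has $Y_l\le\delta s$ for all $l$.

Fix this $\pi$, and let $S$ be the set of the $s^t$ tuples formed from the labels $(i,\pi_i)$. For each $l$, the fraction of $S$ with at least $k$ large entries is at most $\binom tk\delta^k\le(4\delta)^k=1/(32D_1^2)$. Every other tuple has at least $k>t/2$ entries of weight at most $\tau$, so $\phi_A(\nu^l)\le2\tau$. Hence

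$$\sum_{A\in S}K_l(A,A)\le\frac{s^t}{16D_1^2}\quad\text{for all }l.$$

Let $\xi$ be a standard Gaussian vector supported on $S$. The indicator of the labels $(i,\pi_i)$ is a weighting with $\phi_A=1/2$ on $S$, so $\mathbb Eh_{\mathcal B}(\xi)^2\ge s^t/2$. Since $0\preceq K_l\preceq I$ and $-\ln(1-u/2)\le u$ on $[0,1]$, diagonalization gives

$$\ln\mathbb E\exp(\xi^TK_l\xi/4)\le\tfrac12\sum_{A\in S}K_l(A,A).$$

By (2) and (13),

$$\frac{s^t}{2D_1^2}\le\mathbb Eh_{\mathcal G}(\xi)^2\le4\ln N+\frac{s^t}{8D_1^2}.\tag{14}$$

The number $2\ln N$ is either $0$ or at least $1$. Therefore $2\ln N\le(2\ln N)^t\le(\delta s)^t\le s^t/(32D_1^2)$, which contradicts (14). ∎

*Proof of Theorem 2.* (a) Split the rows into $W-1$ groups of at most $\lceil V/(W-1)\rceil\le3V/W$ rows. Apply Lemma 4 with $\Delta=D/256$ to each group, and then apply Lemma 3.

(b) Take $\mathcal F=\mathcal F^1$, $N=N_W(\mathcal F,D)$, and $L=1+\ln N$. We may assume that $N$ is finite. By Lemma 2(a), some $(W,N)$-body satisfies $\mathcal F/(\sqrt2D)\subset\mathcal G\subset\mathcal F$. Let $z^{vj}$ be the certificates of Lemma 6 for row $v$, and put

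$$s_w^2=\frac1p\sum_v\max_l\sum_j|z_{wl}^{vj}|^2,\qquad\text{so that}\quad\sum_ws_w^2\le\frac Vp.\tag{15}$$

Choose independent uniform signs $\sigma_v$ and indices $\pi_v\in\mathbb N_p$. Then $z=\sum_v\sigma_vz^{v\pi_v}$ is a certificate for a vector of dual norm $\sqrt V$. With $m_w^2=\mathbb E\max_l|z_{wl}|^2$, formula (10) gives

$$\frac V{2D^2}\le\sum_{w=0}^Wm_w^2.\tag{16}$$

The function $u\mapsto\cosh\sqrt u$ is convex on $[0,\infty)$. For Euclidean vectors $a,b$, this gives

$$\tfrac12\big(\cosh|a+b|+\cosh|a-b|\big)\le\cosh|a|\cosh|b|,$$

because, for fixed lengths, the left side is largest when $a$ and $b$ are parallel. It also gives $\cosh(\theta u)\le1+u^2(\cosh\theta-1)$ for $u\in[0,1]$. Averaging over one sign at a time, and using $|z^{vj}_{wl}|\le1$, we obtain

$$\mathbb E\cosh(\theta|z_{wl}|)\le\prod_v\mathbb E\cosh(\theta|z_{wl}^{v\pi_v}|)\le\exp\big(s_w^2(\cosh\theta-1)\big).$$

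By the same convexity, $\cosh(\theta m_w)\le\sum_l\mathbb E\cosh(\theta|z_{wl}|)$. Hence

$$\theta m_w\le L+s_w^2(\cosh\theta-1).\tag{17}$$

Take $\theta=\min\{1,\sqrt L/s_w\}$. Since $\cosh\theta-1\le\theta^2$, we get $m_w\le L+2s_w\sqrt L$. By (15), (16), and $W+1\le2W$,

$$\frac V{2D^2}\le4WL^2+\frac{8VL}p.$$

One of the two terms is at least $V/(4D^2)$, which proves the first bound.

If $p\ge V^2$, take $\theta=\frac12\ln p$ in (17). Then $s_w^2\cosh\theta\le V/\sqrt p\le1$, so $m_w\le4L/\ln p$. Now (16) gives the second bound. ∎

*Proof of Theorem 3.* (a) Use the same groups as in Theorem 2(a), and apply Lemma 5 with $\Delta=D/4$ and Lemma 3.

(b) We use a finite gliding-hump argument. Put $\varepsilon=1/(8(W+1)VD^2)$ and $M=Vp^2(W+1)(ep)^V$, and take $\mathcal F=\mathcal F^r$ with $r>\lceil2/\varepsilon\rceil^M$. We may assume that $N=N_W(\mathcal F,D)\le(ep)^V$, since otherwise both bounds hold. Choose $\mathcal G$ as in the previous proof, and let $z^{vji}$ be the certificates of Lemma 6.

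For $v=1,\dots,V$ in turn, we choose $i\ne i'$ and set $\bar z^{vj}=(z^{vji}-z^{vji'})/2$, in such a way that

$$|\langle\bar z_{wl}^{vj},\bar z_{wl}^{v'j'}\rangle|\le\varepsilon\quad\text{for all }v'<v\text{ and all }j,j',w,l.$$

To see that this is possible, note that for each $i$ the numbers $\langle z_{wl}^{vji},\bar z_{wl}^{v'j'}\rangle$ form a vector with at most $M$ coordinates in $[-1,1]$. By the pigeonhole principle, two of these $r$ vectors differ by at most $\varepsilon$ in every coordinate.

The left side of (11) is a squared norm, so the families $(\bar z^{vj})_j$ also satisfy (11). Define $s_w$ from them as in (15). For uniform $\pi\in\mathbb N_p^V$, the sum $\sum_v\bar z^{v\pi_v}$ is a certificate for a vector of squared dual norm $V/2$. Put $Y_{wl}=\sum_v|\bar z_{wl}^{v\pi_v}|^2$. By (10),

$$\frac V{4D^2}\le\sum_w\max_lY_{wl}+(W+1)V^2\varepsilon.$$

Since $\mathbb EY_{wl}\le s_w^2$, inequality (13) gives

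$$\frac{\theta V}{8D^2}\le2W\ln N+(e^\theta-1)\frac Vp.$$

If $p\ge32D^2$, take $\theta=1$; the last term is then at most $V/(16D^2)$. If $p\ge V^2$, take $\theta=\frac12\ln p$; the last term is then at most $1$. The two bounds follow. ∎

*Proof of Corollary 1.* Set $D=256$ in Theorems 1–3, with $k=1$ in Theorem 1(b). The problems in Theorems 1(b) and 2(b) then have size at most $2Vp\le p^2$. For $n\le p^2$, we have $\ln(Vpn)\le4\ln p$. ∎

*Proof of Corollary 2.* The upper bound follows from Theorem 1(a). For the lower bound, put $D_1=2D$, $Q=\lceil12D_1^2\rceil$, and $t=s$. Apply Lemma 7 to the $Q^s$ tuples $((1,\pi_1),\dots,(s,\pi_s))$, and let $\mathcal F$ come from Lemma 2(b). After rescaling $\mathcal G$, we have $\mathcal R_S(\mathcal B)/D_1\le\mathcal R_S(\mathcal G)\le\mathcal R_S(\mathcal B)$ for all $S$.

Taking $S=\{A\}$ shows that $\max_lK_l(A,A)\ge1/(2D_1^2)$ for every $A$. Thus one kernel $K_l$ satisfies this inequality on a set $S$ with $|S|\ge Q^s/N$.

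Let $Y=\sigma^TK_l\sigma$, where $\sigma$ is a random sign vector supported on $S$. Then $\mathbb EY^2\le3(\mathbb EY)^2$, so Hölder's inequality gives $(\mathbb E\sqrt Y)^2\ge\mathbb EY/3$. By (2) and (12),

$$\frac{|S|}{6D_1^2}\le\big(|S|\,\mathcal R_S(\mathcal G)\big)^2\le\max_\nu\sum_{A\in S}\phi_A(\nu).$$

The inequalities between the harmonic, geometric, and arithmetic means give

$$\sum_A\phi_A(\nu)^s\le\prod_{i=1}^s\sum_a\nu_{(i,a)}\le1.$$

By Hölder's inequality, $\sum_{A\in S}\phi_A(\nu)\le|S|^{1-1/s}$. Hence $|S|\le(6D_1^2)^s$ and $N\ge2^s$, where $s\ge cVp/D^2$. ∎

## 6. Discussion

(1) *Coregularization with fixed kernels.* The reduction of [5, 9] is exact and uses one kernel for any number of views. Theorem 1(a) applies it on a grid of kernel weights, and Theorem 1(b) shows that no other choice of kernels improves the order of the exponent. The obstruction occurs for a familiar regularizer. For $V=2$ and $k=1$, the hard body is the elastic-net-type ball $\{g:|g|^2+\|g\|_1^2/b\le1\}$, which results from making a lasso view agree with a ridge view.

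(2) *Generalization bounds for MKL.* The inclusion of ordinary MKL in coregularized MKL noted in [3] is strict, with an exponential gap in the number of base kernels. At constant distortion, a change of kernels followed by the bound of [12] incurs a factor $\sqrt{Vp}$ in the worst case. This does not mean that $\mathcal F$ has large Rademacher complexity. Dropping the agreement term encloses $\mathcal F$ in an ordinary MKL class with $Vp$ kernels, but it discards the unlabeled data. Corollary 2 shows that tracking their effect on every labeled sample needs exponentially many kernels.

(3) *The mixed norm.* For $p\ge V$, the space $\ell_2^V(\ell_1^p)$ embeds into $L_1$ only with distortion of order $\sqrt V$ [13, 14]. Lemmas 3 and 4 and Theorem 2(b) show what changes when quotients are allowed. For $p=V^2$ and large $V$, the least $N$ such that this space is $64$-isomorphic to a quotient of a subspace of $\ell_1^N$ satisfies $\ln N=\Theta(\sqrt V\ln V)$. In the learning problem, summing over base kernels supplies the quotient, and agreement with a second view supplies the subspace.

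(4) *Limits of the results.* The reductions for $W\ge2$ add synthetic unlabeled points, and we make no claim about the time needed to construct them. The lower bounds hold even with these freedoms. On inputs of polynomial size with $p<V^2$, the bounds of Theorem 2 differ by up to two logarithmic factors. The sharp rate in Theorem 1 uses $(Vp)^{O(\ln D)}$ points, and Corollary 2 uses exponentially many. We have not optimized the constant $256$.

## 7. Conclusion

With fixed kernels, any number of views can be merged into one at no cost. Once the kernels are learned, the logarithm of the number of base kernels that one view needs is of order $Vp/D^2$. With $W\ge2$ views it is $\min\{\sqrt{V/W}/D,\ p/D^2\}$, up to logarithms of the input size. It remains open whether $\exp(cp/D^2)$ kernels are needed by one view, for all $D\le c\sqrt p$, already for two-view problems with $O(p)$ points.
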